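# Path Independence of Marginal Interactions in Trees by a Single Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

The TreePII algorithm of Choi and Choi rests on a path independence theorem. For the path-dependent game of a decision tree, every marginal interaction is a sum over leaves, and each summand is determined by the path to its leaf. Existing derivations have two stages, one that averages over the features outside the target subset and one that takes differences in the features inside it. We merge the stages by regarding a difference as an average with weights $-1$ and $1$. The theorem then follows from one use of the distributive law, for every interaction order and every vector of inclusion probabilities. We also recover the three complexity bounds of TreePII in a unit-cost model of exact arithmetic, with a smaller setup cost for cardinal indices.

## 1 Introduction

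Interaction indices describe how groups of features jointly affect a prediction. Their definitions sum over exponentially many coalitions, yet many of them can be evaluated quickly on tree ensembles. Choi and Choi [1] explain this through *path independence*: the marginal interaction of a tree splits into terms that can each be computed from one root-to-leaf path. Depth-first search and quadrature then yield both symmetric and asymmetric indices.

The known proofs are elementary, but they transform each leaf twice. Choi and Choi first compute the expected weight of the leaf and then differentiate it feature by feature. Wettenstein, Mitchell and Yu [2], who treat a common inclusion probability, first compute the discrete derivative and then its expectation.

We observe that the second stage is unnecessary. In either proof, the first stage is an instance of the distributive law, and that law does not require the weights to be probabilities or to be the same for all features. If the target features receive the weights $(-1,1)$ and the others $(1-p_i,p_i)$, the first stage already gives the final formula.

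This paper makes two contributions:

- We prove Theorem 1 of [1] in full, including its closed form, by a single expansion that uses only the definitions.
- We derive the three complexity bounds of [1] in the cost model of Section 2.1. For cardinal indices, one quadrature rule replaces a separate linear system for each path length.

## 2 Preliminaries

This section fixes the definitions, mostly in the notation of [1], and reviews earlier work.

### 2.1 Notations

Appendix A lists the main symbols.

**Games and Marginal Interactions.** The features are $N=\{1,\dots,n\}$, and $\mathbf z_T\in\{0,1\}^n$ is the indicator vector of $T\subseteq N$. A game is a function $g:\{0,1\}^n\to\mathbb R$. For a target subset $S\subseteq N$ of size $k$ and inclusion probabilities $\mathbf p\in[0,1]^n$, its *marginal interaction* is

$$G_S(\mathbf p)=\sum_{T\subseteq N\setminus S}\Delta_S(T)\prod_{i\in T}p_i\prod_{i\notin S\cup T}(1-p_i),\qquad \Delta_S(T)=\sum_{V\subseteq S}(-1)^{|S\setminus V|}g(\mathbf z_{V\cup T}). \tag{1}$$

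The case $G=G_\emptyset$ is the multilinear extension of $g$ [3]. One can equally define $G_S$ as the mixed partial derivative of $G$ in the variables $p_i$, $i\in S$ (see Remark 1).

**Trees.** Let $\mathcal T$ be a binary tree of depth $D$ with leaf set $\mathcal L$, and put $L=|\mathcal L|$. A leaf $l$ has value $f(l)$ and path $\mathcal P(l)$, and $F_l$ is the set of features tested on that path. An edge $e$ tests a feature $i_e$. It has weight $\rho_e(1)$ if that feature is known and $\rho_e(0)$ if it is unknown.

In the usual convention [4], $\rho_e(1)$ indicates whether the explained instance satisfies the condition on $e$, and $\rho_e(0)$ is the fraction of the parent's background instances that follow $e$. We allow arbitrary real weights.

For $i\in N$ and $b\in\{0,1\}$, let $W_{l,i}(b)$ be the product of $\rho_e(b)$ over the edges of $\mathcal P(l)$ that test $i$. The conditioned and background path weights are $PT_{l,i}=W_{l,i}(1)$ and $PB_{l,i}=W_{l,i}(0)$. For $i\notin F_l$, both are empty products and equal $1$. The *path-dependent game* of the tree is

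$$g=\sum_{l\in\mathcal L}g_l,\qquad g_l(\mathbf z)=f(l)\prod_{e\in\mathcal P(l)}\rho_e(z_{i_e})=f(l)\prod_{i\in N}W_{l,i}(z_i). \tag{2}$$

We write $G_{l,S}$ for the marginal interaction of $g_l$. For an ensemble, one adds the games of its trees.

**Cost Model.** The following conventions concern only Propositions 1–3, where we assume $1\le k\le\min(D,n)$. They make the accounting of [1] explicit. An exact arithmetic operation, an update of one output entry, and an evaluation of one path function $p_i(t)$ each have unit cost. The output table is supplied filled with zeros. Generating the $M$-point Gauss–Legendre rule is charged $O(M^2)$ time and $O(M)$ memory [5].

### 2.2 Interaction Indices

An interaction index has the form $\sum_{T\subseteq N\setminus S}w(T)\Delta_S(T)$. It is a Probabilistic Interaction Index (PII) if $w$ is a probability distribution [6]. We call it a Cardinal Interaction Index (CII) if $w(T)=w_{|T|}$, and we allow any real $w_0,\dots,w_{n-k}$. The quantity $G_S(\mathbf p)$ is the weighted Banzhaf interaction index of Marichal and Mathonet [7]. Following [1], we call it the generalized Banzhaf Interaction Index (g-BII).

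### 2.3 Earlier Derivations for Trees

The product form of a leaf underlies Linear TreeSHAP [8] and its extension to interactions, TreeSHAP-IQ [9]. First-order Banzhaf values of trees were treated in [10], and their weighted versions in [11]. The closest results to ours are the any-order formulas of [1] and [2]. In addition, Mohammadi et al. [12] treat Shapley values of general product games, and Kim et al. [13] express the Möbius coefficients of a leaf as a rank-one tensor.

Our ingredients are standard. That a weighted Banzhaf interaction pairs the game with a product of one-variable functions is familiar from [7] and from biased Fourier analysis [14, Chapter 8]. The uniform Banzhaf transform is written as a tensor power in [15]. Our contribution is to apply this pairing directly to Equation 2, so that no intermediate formula for the leaf is needed.

## 3 Generalized Banzhaf Interactions in Trees

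Give each feature the pair of weights

$$\big(u_i(0),u_i(1)\big)=\begin{cases}(-1,\;1), & i\in S,\\ (1-p_i,\;p_i), & i\notin S.\end{cases}$$

Each coalition $V\cup T$ occurs exactly once in Equation 1, and its coefficient is the product of these weights. The definition therefore reads

$$G_S(\mathbf p)=\sum_{\mathbf z\in\{0,1\}^n}g(\mathbf z)\prod_{i\in N}u_i(z_i). \tag{3}$$

**Theorem 1 (Path Independence; Choi and Choi [1]).** *For the path-dependent game of any decision tree, every $S\subseteq N$ and every $\mathbf p\in[0,1]^n$, we have $G_S(\mathbf p)=\sum_{l\in\mathcal L}G_{l,S}(\mathbf p)$. Here $G_{l,S}(\mathbf p)=0$ if $S\not\subseteq F_l$, and otherwise*

$$G_{l,S}(\mathbf p)=f(l)\prod_{i\in S}(PT_{l,i}-PB_{l,i})\prod_{i\in F_l\setminus S}\big(p_iPT_{l,i}+(1-p_i)PB_{l,i}\big). \tag{4}$$

*In particular, $G_{l,S}(\mathbf p)$ is determined by $f(l)$ and the numbers $p_i,PT_{l,i},PB_{l,i}$ for $i\in F_l$, whatever the rest of the tree is.*

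*Proof.* Equation 3 is linear in $g$, which gives the sum over leaves. By the distributive law,

$$G_{l,S}(\mathbf p)=f(l)\sum_{\mathbf z\in\{0,1\}^n}\prod_{i\in N}u_i(z_i)W_{l,i}(z_i)=f(l)\prod_{i\in N}\big(u_i(0)PB_{l,i}+u_i(1)PT_{l,i}\big).$$

This is the stated formula, since a feature off the path contributes $u_i(0)+u_i(1)$, which is $0$ in $S$ and $1$ outside $S$. $\square$

**Remark 1.** The proof also covers the definition by partial derivatives. Differentiating Equation 3 for $S=\emptyset$ with respect to $p_i$ replaces the pair $(1-p_i,p_i)$ by $(-1,1)$ and changes nothing else. Both definitions of $G_S$ are thus Equation 3.

**Remark 2.** A nonzero leaf term has at most $|F_l|-k$ nonconstant factors, each affine in one $p_i$ with $i\notin S$. Hence $G_S$ vanishes for $k>D$. Otherwise it is a polynomial of total degree at most $\min(D,n)-k$ in the variables outside $S$.

The theorem gives the first complexity bound of [1].

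**Proposition 1 (Cost of Order-$k$ g-BII).** *For a given $\mathbf p$, all values $G_S(\mathbf p)$ with $|S|=k$ can be computed in time $O\big(L(D+\binom Dk)\big)$ and memory $O\big(\binom nk+D\big)$, without division.*

*Intuition of proof.* At each leaf, decide for one feature at a time whether it belongs to $S$, and stop when the remaining decisions are forced. This takes fewer than two recursive calls per subset. Appendix B.1 gives the details.

## 4 From Generalized Banzhaf to Probabilistic Interactions

As in [1], cardinal and path-induced indices are obtained by combining several g-BII evaluations. We derive their cost and then compare our proof with the earlier ones.

### 4.1 Cardinal Interaction Indices

A CII is a linear functional of the polynomial $G_S(t,\dots,t)$. Interpolation is an established way to evaluate such functionals [8, 9, 16], and [13] works directly with the coefficients of this polynomial.

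**Proposition 2 (Cost of Order-$k$ CII).** *Let $M=\min(D,n)-k+1$. Given $w_0,\dots,w_{n-k}$, all order-$k$ values of the CII can be computed in time $O\big(Mn+ML(D+\binom Dk)\big)$ and memory $O\big(\binom nk+D\big)$.*

*Intuition of proof.* By Remark 2, the polynomial has degree below $M$ for the whole tree, so one $M$-point rule serves every leaf. Appendix B.2 gives the details.

This implies Proposition 2 of [1]. That bound has setup time $O(D(Mn+M^3))$ and additional memory $O(M^2+MD)$, with $M=D-k+1$, because a rule is constructed for each path length.

### 4.2 Path-Induced Probabilistic Interaction Indices

A path $\mathbf p:[0,1]\to[0,1]^n$ induces the index $PII(S)=\int_0^1G_S(\mathbf p(t))\,dt$.

**Proposition 3 (Cost of Order-$k$ PII).** *Suppose that every $p_i(t)$ is a polynomial of degree at most $c$, and let $M=\lceil((D-k)c+1)/2\rceil$. All order-$k$ values of the induced PII can be computed in time $O\big(Mn+M^2+ML(D+\binom Dk)\big)$ and memory $O\big(\binom nk+M+D\big)$. For exactness at a particular $S$, the degree bound is needed only for $i\notin S$.*

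*Intuition of proof.* Remark 2 bounds the degree of the integrand, so Gauss–Legendre quadrature is exact. This is the argument of [1], which we include in Appendix B.3.

### 4.3 Comparison against Earlier Proofs

All the arguments in Table 1 start from the product in Equation 2 and use linearity over leaves. They differ in what they do to that product.

Table 1: Routes from the leaf game to Equation 4.

| Proof | First stage | Second stage | Stated for |
|---|---|---|---|
| Choi and Choi [1] | Compute the expectation, using independence | Differentiate, with on-path and off-path cases, and iterate over $S$ | All $\mathbf p$ |
| Wettenstein et al. [2] | Factor the alternating sum $\Delta_S(T)$ | Compute its expectation, using independence | Equal $p_i$, nonzero background weights |
| Section 3 | Factor the signed sum in Equation 3 | None | All $\mathbf p$, all real edge weights |

The intermediate results of the earlier proofs are special cases of Equation 4. The expectation in [1] is the case $S=\emptyset$, and the discrete derivative in [2] is the case $\mathbf p=\mathbf z_T$. The Möbius formula of [13] is the case $\mathbf p=\mathbf 0$. Each of these already uses the factorization of a sum into a product, which is the whole of our proof.

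Working with the coalition sum also removes the need to decide which random variables are independent. This point needs care, because two edges that test the same feature are dependent. Suppose a path consists of two such edges, each with $\rho_e(1)=1$ and $\rho_e(0)=1/2$, and let $p_i=1/2$. The expected path weight is $5/8$, while the product of the expected edge weights is $9/16$. The edge-by-edge product displayed in Section 3 of [1] thus fails for repeated features. The feature-by-feature product that follows it there is correct, so the theorem is unaffected.

## 5 Conclusion

The coefficients that define a marginal interaction factor over features, and so does the game of a leaf. Their pairing therefore factors as well, and this is the path independence theorem. The resulting formula also supplies the degree bound on which both quadrature algorithms depend.

## Limitations

The theorem and its formula are due to the earlier work cited above. Their proofs were already short, and our simplification consists of removing one of their two stages. The argument needs the product form in Equation 2, which a general conditional-expectation game need not have. The complexity bounds count exact operations and make no claim about floating-point stability or measured runtime.

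## A Table of Notations

| Notation | Description |
|---|---|
| $N$, $S$, $k$ | All features, the target subset, and its size |
| $g$, $g_l$ | Games of the tree and of leaf $l$ |
| $G_S$, $G_{l,S}$ | Their marginal interactions |
| $F_l$ | Features tested on the path to $l$ |
| $PT_{l,i}$, $PB_{l,i}$ | Path weights $W_{l,i}(1)$ and $W_{l,i}(0)$ |
| $u_i$ | The pair $(-1,1)$ in $S$, and $(1-p_i,p_i)$ outside $S$ |
| $D$, $L$, $M$ | Depth, number of leaves, and number of quadrature points |

## B Full Proofs of the Complexity Bounds

### B.1 Proof of Proposition 1

Traverse the tree depth first, keeping a list of the features on the current path together with their two path weights. On descending an edge, scan the list, update or append one entry, and save the previous state of that entry. Restore it on returning. There are $2L-2$ edges, so this takes $O(LD)$ time and $O(D)$ memory.

Consider a leaf with $F_l=\{i_1,\dots,i_d\}$. By Theorem 1 we may skip it if $d<k$. Otherwise put

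$$\alpha_j=PT_{l,i_j}-PB_{l,i_j},\qquad \beta_j=p_{i_j}PT_{l,i_j}+(1-p_{i_j})PB_{l,i_j}.$$

Compute the prefix products $A_j=\alpha_1\cdots\alpha_j$ and $B_j=\beta_1\cdots\beta_j$ in $O(d)$ time, and call $\mathrm{EXPAND}(d,k,f(l))$ from Appendix C.

Every call $\mathrm{EXPAND}(j,r,a)$ satisfies the following invariant:

- The membership in $S$ of $i_{j+1},\dots,i_d$ has been decided.
- Exactly $r$ of $i_1,\dots,i_j$ remain to be chosen, where $0\le r\le j$.
- The number $a$ is $f(l)$ times the factors in Equation 4 of the decided features.

If $r=0$ or $r=j$, there is one way to complete $S$, and its value is $aB_j$ or $aA_j$, respectively. Otherwise the two recursive calls divide the completions according to whether they contain $i_j$, and both preserve the invariant. Every $k$-subset of $F_l$ therefore receives its leaf term exactly once.

The recursion is a full binary tree with $\binom dk$ terminal calls. It thus has $2\binom dk-1$ calls of constant cost, and its depth is at most $d$. Summing over leaves and using $d\le D$ gives the time bound. The output table adds $\binom nk$ entries to the $O(D)$ working memory. $\square$

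### B.2 Proof of Proposition 2

Put $q=n-k$. The polynomials $t^j(1-t)^{q-j}$, $0\le j\le q$, have distinct lowest powers, so they form a basis of the polynomials of degree at most $q$. Define a linear functional on this space by

$$\Lambda\big(t^j(1-t)^{q-j}\big)=w_j.$$

By Equation 1, $CII(S)=\Lambda\big(G_S(t,\dots,t)\big)$. Choose distinct $t_1,\dots,t_M\in[0,1]$, and let $\ell_m(t)=\prod_{h\ne m}(t-t_h)/(t_m-t_h)$. Since $G_S(t,\dots,t)$ has degree at most $M-1\le q$ by Remark 2, Lagrange interpolation gives

$$CII(S)=\sum_{m=1}^M\Lambda(\ell_m)\,G_S(t_m,\dots,t_m). \tag{5}$$

It remains to compute the weights $\Lambda(\ell_m)$. Expanding $t^a=t^a(t+(1-t))^{q-a}$, as in the weight marginalization of [1], gives

$$\Lambda(t^a)=\sum_{j=0}^{q-a}\binom{q-a}{j}w_{a+j},\qquad 0\le a<M.$$

Each binomial coefficient is obtained from the preceding one in constant time, so these $M$ numbers cost $O(Mn)$ in total. Next expand $\prod_h(t-t_h)$ in $O(M^2)$ time. For each $m$ in turn, divide it by $t-t_m$, normalize the quotient to equal $1$ at $t_m$, and apply $\Lambda$. This takes $O(M)$ time for each $m$. Since $M\le n$, the setup takes $O(Mn)$ time and $O(M)$ memory.

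Finally, run the algorithm of Proposition 1 at each node with the leaf values scaled by $\Lambda(\ell_m)$, accumulating Equation 5 in one table. As $M\le D$, both bounds follow. $\square$

### B.3 Proof of Proposition 3

The $M$-point Gauss–Legendre rule has nodes $t_m\in(0,1)$ and weights $\gamma_m$ such that $\int_0^1h(t)\,dt=\sum_m\gamma_mh(t_m)$ for every polynomial $h$ of degree at most $2M-1$ [5]. If $\deg p_i\le c$ for all $i\notin S$, then Remark 2 shows that $G_S(\mathbf p(t))$ has degree at most $(D-k)c\le 2M-1$. Hence

$$PII(S)=\sum_{m=1}^M\gamma_m\,G_S(\mathbf p(t_m)).$$

Generating the rule costs $O(M^2)$, and evaluating the path at its nodes costs $O(Mn)$. Apply Proposition 1 at one node at a time, with the leaf values scaled by $\gamma_m$, and accumulate in one table. This gives the time bound and uses $O\big(\binom nk+D+M+n\big)$ memory. The term $n$ can be dropped, because $n\le\binom nk$ when $1\le k<n$, and $n\le D$ when $k=n$. $\square$

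## C Pseudo-Code for the Leaf Computation

The stack $U$ holds the features chosen so far and is initially empty.

```
Algorithm 1  EXPAND(j, r, a)

if r = 0 then
    add a · B_j to the entry of U
else if r = j then
    add a · A_j to the entry of U ∪ {i_1, ..., i_j}
else
    push i_j onto U
    EXPAND(j − 1, r − 1, a · α_j)      ▷ i_j belongs to S
    pop i_j from U
    EXPAND(j − 1, r, a · β_j)          ▷ i_j does not belong to S
end if
```
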